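\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{\bf\Large Optimal Post Randomization under Differential Privacy\\ for an Arbitrary Categorical Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post Randomization (PRAM) protects a categorical variable by passing each record through a stochastic matrix. A natural choice is the differentially private matrix that keeps the most Mutual Information between raw and released data. For a general distribution on $S$ categories, the known formulation of this problem is a linear program with $2^S$ variables. We solve the problem for every distribution and every privacy level, with no restriction on the matrix. First, we give a fully polynomial approximation scheme, and an exact linear program with $O(SN)$ variables when the probabilities come from a table of $N$ individuals. Exact optimization in general is NP-hard. Second, we give a water-filling formula which determines the optimum up to the sharp factor $8/9$, and we show that recoding followed by randomized response attains this factor. Third, we prove that one known mechanism, which does not depend on the distribution, keeps at least half of the optimal information for all distributions at once. No larger universal constant is possible. For independent records, all these guarantees hold against every differentially private release of the whole dataset.
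\end{abstract}

\section{Introduction}

A statistical agency that publishes microdata has to protect variables such as place of residence or occupation, because they can be linked to outside registers. \emph{Post Randomization} (PRAM), see \citet{Gou98}, does this by replacing the true category $x$ of each record with a category $z$ drawn with probability $M_{xz}$. The quality of the release depends on the stochastic matrix $M$, and the method itself does not say how to choose it.

\citet{Aye20} proposed to maximize the Mutual Information between raw and released data subject to Differential Privacy. They studied matrices whose off-diagonal entries are constant within each row, and listed general matrices among the problems left open. The unrestricted problem had been posed for local privacy by \citet{Kai16}, who reduced it to a linear program with one variable for each subset of the $S$ categories. Its solution is known for the uniform distribution, and for privacy levels that are extreme enough relative to the distribution. The companion problem of \citet{Kai16}, on testing two hypotheses, has recently been solved in polynomial time by \citet{Gha26}. To our knowledge, no polynomial-time method was known that comes arbitrarily close to the optimal Mutual Information.

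In this work we give such a method and describe the optimum. We view a private matrix as a sampling design on the categories with equal inclusion probabilities. A good matrix is then a design whose samples have nearly constant total probability. This leads to three main results, each valid for every $S$, every distribution and every privacy level.

\begin{enumerate}
\item A square matrix keeping a fraction $1-\varepsilon$ of the optimal information can be computed in time polynomial in the input length and in $1/\varepsilon$ (Theorem \ref{thm:alg}). Unless $\mathrm P=\mathrm{NP}$, one cannot replace $1/\varepsilon$ by $\log(1/\varepsilon)$.
\item The optimum lies between $\frac89W$ and $W$, where $W$ is the maximum of an explicit function of one variable. The constant is sharp. The lower bound is attained by merging categories and then applying randomized response (Theorem \ref{thm:water}).
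\item A curator who knows nothing about the distribution can still keep half of the optimal information, and cannot guarantee more in general (Theorem \ref{thm:free}).
\end{enumerate}

The gain from general matrices can be large. At a fixed privacy level, matrices with constant off-diagonal rows keep $O(1/S)$ nats per record. The optimum stays bounded away from zero as long as no category dominates.

Section \ref{sec:review} recalls the definitions and earlier results. Section \ref{sec:main} states our results and works through some examples. Section \ref{sec:num} gives a numerical comparison, and Section \ref{sec:concl} discusses what remains open. All proofs are in the Appendix.

\section{Literature Review}\label{sec:review}

\subsection{Mutual Information and Differential Privacy}

Let $X$ have distribution $p$ on $[S]=\{1,\dots,S\}$, and write $p(A)=\sum_{x\in A}p_x$. If $Z$ is drawn from row $X$ of a stochastic matrix $M$, the Mutual Information between $X$ and $Z$ is
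\[
I(p,M)=\sum_{x,z}p_xM_{xz}\log\frac{M_{xz}}{\sum_{y}p_yM_{yz}} .
\]
Logarithms are natural. We use the chain rule and the data processing inequality, for which see \citet{Cov06}.

\begin{definition}[\citealp{Dwo06}]
Let $\alpha>0$. A mechanism $Q$ acting on datasets $x_{1:n}\in[S]^n$ satisfies $\alpha$-Differential Privacy if $Q(E\mid x_{1:n})\le e^\alpha Q(E\mid x'_{1:n})$ for every event $E$ and all datasets that differ in one record.
\end{definition}

Applying $M$ independently to each record has this property exactly when $M_{xz}\le e^\alpha M_{yz}$ for all $x,y,z$. We call such a matrix \emph{$\alpha$-private}. Our object of study is
\begin{equation}\label{eq:C}
C_\alpha(p)=\sup\{I(p,M): M \text{ is $\alpha$-private}\},
\end{equation}
where $M$ may have any finite number of columns. The basic example is \emph{randomized response} \citep{War65} on $K$ labels. It keeps the true label with probability $e^\alpha/(e^\alpha+K-1)$, and otherwise reports one of the other labels uniformly at random.

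\subsection{Optimal private matrices}

\citet{Kai16} showed that it suffices in \eqref{eq:C} to consider columns with two values, in ratio $e^\alpha$. We recall this as Fact \ref{fact:stair} below. They also found that two outputs are optimal for small $\alpha$ and that randomized response is optimal for large $\alpha$, with thresholds depending on $p$. \citet{Wan16} solved the uniform case by releasing a random subset of fixed size. \citet{Nam26} treat general utilities. Their programs become small under symmetry, but have exponential dimension in general.

The closest recent work is \citet{Rav26}, who maximizes the Mutual Information between $Z$ and an arbitrary variable $Y$ correlated with $X$. That paper gives an additive approximation algorithm whose exponent grows with the number of values of $Y$, so it is not polynomial for $Y=X$. It also shows that, for general $Y$, the best polynomial-time approximation factor tends to $2/\pi$ as $\alpha\to0$ unless $\mathrm{NP}=\mathrm{RP}$. Finally, it shows that merging categories and applying randomized response, the structure found optimal for two hypotheses by \citet{Gha26}, keeps at least a fraction $(1-e^{-2})/2\approx0.43$ of the optimum, and can keep less than $0.799$. For $Y=X$, we show that there is no barrier to approximation and that this fraction is at least $8/9$.

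\subsection{Balanced sampling}

A sampling design is a probability distribution on subsets of a finite set. It is \emph{balanced} on an auxiliary variable if the Horvitz--Thompson estimate of the total of that variable is the same for all samples, see \citet{Dev04}. With equal inclusion probabilities, this means that the sample total is constant. Here the units being sampled are the categories, and the auxiliary variable is $p_x$. The only design we borrow from this literature is systematic sampling \citep{Mad49}.

\section{The optimal choice of the randomization matrix}\label{sec:main}

\subsection{Model of PRAM}

A category of probability zero can be given a copy of any other row, so it does not affect $C_\alpha(p)$. Unless stated otherwise, we assume that $S\ge2$ and $p_1\ge\dots\ge p_S>0$. Put
\[
\lambda=e^\alpha-1,\qquad \psi(a)=\alpha e^\alpha a-(1+\lambda a)\log(1+\lambda a),\quad 0\le a\le1 .
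\]
The function $\psi$ vanishes at $0$ and $1$, and it is concave, with $\psi''(a)=-\lambda^2/(1+\lambda a)$. Let $\theta_A\ge0$, for $A\subseteq[S]$, satisfy
\begin{equation}\label{eq:rows}
\sum_A\theta_A\{1+\lambda\Ind(x\in A)\}=1\qquad\text{for all }x\in[S].
\end{equation}
Then $M^\theta_{xA}=\theta_A\{1+\lambda\Ind(x\in A)\}$ defines an $\alpha$-private matrix.

\begin{fact}[\citealp{Kai16}]\label{fact:stair}
Every $\alpha$-private matrix is a post-processing of some $M^\theta$, and
\begin{equation}\label{eq:LP}
I(p,M^\theta)=\sum_A\theta_A\,\psi(p(A)).
\end{equation}
Thus $C_\alpha(p)$ is the maximum of \eqref{eq:LP} under \eqref{eq:rows}, and it is attained with at most $S$ non-zero columns.
\end{fact}

These columns can be labelled by the original categories, so the optimum is attained by a square PRAM matrix.

It is useful to rescale $\theta$. The columns of $\emptyset$ and $[S]$ are proportional, so we may assume $\theta_\emptyset=0$. By \eqref{eq:rows}, the sum $\sum_{A\ni x}\theta_A$ does not depend on $x$. Dividing by it gives a \emph{fractional partition}, that is, weights $w_A\ge0$ on non-empty sets with $\sum_{A\ni x}w_A=1$ for all $x$. Conversely, each fractional partition gives a solution $\theta=w/(K+\lambda)$ of \eqref{eq:rows}, where $K=\sum_Aw_A\in[1,S]$. Hence
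\begin{equation}\label{eq:frac}
C_\alpha(p)=\max_w\ \frac{\sum_Aw_A\,\psi(p(A))}{K+\lambda}.
\end{equation}
An ordinary partition corresponds to recoding into $K$ groups and applying randomized response. In general, $w/K$ is a sampling design with inclusion probabilities $1/K$, under which $p(A)$ has mean $1/K$. Since $\psi$ is concave, \eqref{eq:frac} favours designs that are balanced on $p$.

A trusted curator could also randomize the records jointly. A standard use of the chain rule, as in \citet{McG10} and \citet{Cuf16}, shows that this does not help.

\begin{proposition}\label{prop:central}
Let $X_1,\dots,X_n$ be independent with distributions $p^{(1)},\dots,p^{(n)}$. The maximum of $I(X_{1:n};Z)$ over all $\alpha$-differentially private mechanisms is $\sum_iC_\alpha(p^{(i)})$, and it is attained by PRAM.
\end{proposition}

For independent records, each guarantee below is therefore a guarantee relative to the best private release of any kind.

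\subsection{Computing the optimal matrix}

\begin{theorem}\label{thm:alg}
\leavevmode
\begin{enumerate}
\item[(i)] There is a deterministic algorithm which, given rational $p$, $e^\alpha$ and $\varepsilon\in(0,1)$, returns a rational $\alpha$-private $S\times S$ matrix $M$ with
\[
I(p,M)\ge(1-\varepsilon)\,C_\alpha(p).
\]
Its running time is polynomial in the input length and in $1/\varepsilon$.
\item[(ii)] If every $p_x$ is a multiple of $1/N$, then $C_\alpha(p)$ is exactly the value of an explicit linear program with at most $2S(N+1)$ variables and $O(SN)$ constraints. Any optimal solution yields an optimal $S\times S$ matrix.
\item[(iii)] For every $\eta>0$, one pass over $p$ merges the categories into at most $2/\eta+1$ classes whose distribution $\bar p$ satisfies $C_\alpha(\bar p)\ge C_\alpha(p)-\lambda^2\eta^2/8$.
\end{enumerate}
\end{theorem}

In (i), the privacy level is part of the input, privacy holds exactly, and the error is relative. Part (ii) covers the case in which $p$ comes from a published frequency table. Part (iii) is useful when several variables are perturbed jointly and $S$ is the number of cells in their cross-classification. For additive accuracy $\varepsilon$, it reduces any such problem to one with $O(1+\lambda/\sqrt\varepsilon)$ categories.

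The proof replaces subsets by paths in a small network. This is the arc-flow device used for bin packing by \citet{Val99}, combined with rounding of the states in the manner of \citet{Iba75}.

\citet[Theorem 9]{Rav26} has already shown that exact optimization is NP-hard when the target $Y$ is arbitrary. To see that part (i) cannot be made exact we need this for $Y=X$, and we include a direct proof.

\begin{proposition}\label{prop:hard}
Fix any $\alpha>0$ with $e^\alpha$ rational. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $C_\alpha(p)$ within $\varepsilon$, or finds an $\alpha$-private matrix within $\varepsilon$ of the optimum, in time polynomial in the input length and in $\log(1/\varepsilon)$.
\end{proposition}

\subsection{A water-filling formula}

Fix a level $b$. Imagine that every category with $p_x>b$ forms a group of its own, and that the remaining probability can be poured, as if it were divisible, into groups of mass exactly $b$. The number of groups and the numerator of \eqref{eq:frac} would be
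\[
K(b)=\sum_x\min\Big(1,\frac{p_x}b\Big),\qquad
F(b)=\sum_x\min\Big(1,\frac{p_x}b\Big)\,\psi\big(\max(p_x,b)\big).
\]
Let $s=\min(1/2,1-p_1)$. As $b$ increases from $p_S$ to $s$, the function $K(b)$ decreases continuously from $S$ to $2$. Define
\begin{equation}\label{eq:W}
W_\alpha(p)=\max_{p_S\le b\le s}\ \frac{F(b)}{K(b)+\lambda}.
\end{equation}

\begin{theorem}\label{thm:water}
For every $S$, $p$ and $\alpha>0$,
\[
\tfrac89\,W_\alpha(p)\le C_\alpha(p)\le W_\alpha(p).
\]
There is a partition of the categories for which randomized response on the group label keeps at least $\frac89W_\alpha(p)$. The constant $8/9$ in the display cannot be increased.
\end{theorem}

The proof constructs the partition by greedy merging. Global recoding followed by the simplest form of PRAM, two standard tools of disclosure control, therefore loses at most one ninth of the optimal information.

\subsection{Unknown distribution}

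The matrices above depend on $p$. This is harmless when $p$ is public. If $p$ is estimated from the confidential records, the choice of $M$ is itself a disclosure. We therefore ask how much can be achieved without knowing $p$.

Let $U$ be the mechanism that releases a subset of $[S]$, containing the true category with probability $1/2$ and each other category with probability $1/(e^\alpha+1)$, all independently. This is the \emph{optimized unary encoding} introduced for frequency estimation by \citet{Wan17}. It is $\alpha$-private.

\begin{theorem}\label{thm:free}
For every $S$, every $\alpha>0$ and every distribution $p$ on $[S]$, possibly with zero entries,
\[
I(p,U)\ge\tfrac12\,C_\alpha(p).
\]
Conversely, for every $\alpha$-private matrix $M$ there is a distribution $p$, uniform on two categories, such that
\[
I(p,M)\le\frac{S}{S-1}\cdot\frac{1+\tanh^2(\alpha/4)}2\;C_\alpha(p).
\]
In particular, $1/2$ is the largest constant that can be guaranteed for all $S$ and $\alpha$ without knowledge of $p$.
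\end{theorem}

\subsection{Examples}

\subsubsection{Many small categories}

Let
\[
t_\alpha=\frac{\alpha e^\alpha-\lambda}{\lambda^2},\qquad C_\alpha^\infty=\lambda t_\alpha-\log(1+\lambda t_\alpha).
\]
The number $C_\alpha^\infty$ is the limit, as $S\to\infty$, of the optimum found by \citet{Wan16} for the uniform distribution. It is nearly the optimum for every distribution without large categories.

\begin{proposition}\label{prop:diffuse}
For every $p$,
\[
\Big(1-\frac{p_1^2}{4t_\alpha^2}\Big)C_\alpha^\infty\le C_\alpha(p)\le C_\alpha^\infty .
\]
The lower bound is achieved by the matrix of a systematic sample of the categories with inclusion probability $t_\alpha$.
\end{proposition}

\subsubsection{Weak privacy}

The range in which randomized response is optimal can be identified exactly.

\begin{proposition}\label{prop:RR}
Randomized response on all $S$ categories attains $C_\alpha(p)$ if and only if
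\[
\psi(p_{S-1})+\psi(p_S)-\psi(p_{S-1}+p_S)\ \ge\ \frac{\sum_x\psi(p_x)}{S+\lambda}.
\]
\end{proposition}

In words, it is optimal among all private matrices as soon as merging the two rarest categories does not improve it.

\subsubsection{Unperturbed variables and structural zeros}

\citet{Aye20} also ask about unperturbed variables that depend on the perturbed one, and about impossible combinations of categories. Let $(X_i,V_i)$ be independent copies of a categorical pair $(X,V)$, where $V$ is released unchanged, and let $p^{v}$ be the distribution of $X$ given $V=v$. Require privacy with respect to changing one $X_i$ to another value that is possible given $V_i$.

Applying Proposition \ref{prop:central} conditionally on $V_{1:n}$, the largest Mutual Information between the complete raw file and the complete release is
\[
n\Big\{H(V)+\sum_v\mathbb P(V=v)\,C_\alpha(p^{v})\Big\},
\]
where $H$ denotes entropy. It is attained by using one matrix in each stratum, and Theorem \ref{thm:alg} computes these matrices. Each of them is square on the support of $p^v$, so no impossible record is released. If the same mechanism must be used in all strata, Theorem \ref{thm:free} shows that $U$ keeps at least half of the second term.

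\section{Numerical illustration}\label{sec:num}

Consider the matrices of \citet{Aye20}, in which row $x$ has diagonal entry $q_x$ and all other entries equal to $(1-q_x)/(S-1)$. Comparing two entries of column $x$ gives
\begin{equation}\label{eq:q}
\frac{e^{-\alpha}}{S-1}\Big(1-\frac{e^\alpha}{S-1}\Big)\le q_x\le\frac{e^\alpha}{S-1}.
\end{equation}
Mutual Information is at most the largest Kullback--Leibler divergence of a row from the uniform distribution, which in turn is at most the corresponding $\chi^2$ divergence. Hence, for every $p$,
\begin{equation}\label{eq:restricted}
I(p,M)\le\max_x\Big\{q_x\log(Sq_x)+(1-q_x)\log\frac{S(1-q_x)}{S-1}\Big\}
\le\max_x\frac{(Sq_x-1)^2}{S-1}\le\frac{4e^{2\alpha}}{S-1}.
\end{equation}
On the other hand, if $p_1\le2/3$, some set has mass in $[1/3,2/3]$. Splitting the categories along this set and using Lemma \ref{lem:psi}(c) gives $C_\alpha(p)\ge\frac49\tanh^2(\alpha/2)$. For fixed $\alpha$, the restriction therefore costs a factor at least of order $S$.

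Table \ref{tab} evaluates these bounds in Scenario IV of \citet{Aye20}, where $S=30$, $p_1=0.05$ and the other probabilities are equal. The second column maximizes the first bound in \eqref{eq:restricted} over the range \eqref{eq:q}. The last two columns come from Proposition \ref{prop:diffuse}. At $\alpha=1$, systematic sampling keeps more than three times as much information as any matrix with constant off-diagonal rows, and it is within $1\%$ of the optimum.

\begin{table}[h!]
\centering
\begin{tabular}{|c||c|c|c|}\hline
$\alpha$ & Constant off-diagonal rows & Systematic sampling & Any private matrix\\ \hline\hline
$0.5$ & $\le0.0072$ & $\ge0.0310$ & $\le0.0312$\\ \hline
$1$ & $\le0.0385$ & $\ge0.1226$ & $\le0.1234$\\ \hline
$2$ & $\le0.3244$ & $\ge0.4674$ & $\le0.4745$\\ \hline
\end{tabular}
\caption{Bounds on the Mutual Information per record, in nats.}\label{tab}
\end{table}

\section{Conclusions and future work}\label{sec:concl}

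For independent categorical records, the most informative private release is a PRAM release built from a balanced design on the categories. It can be approximated arbitrarily well in polynomial time. Recoding followed by randomized response keeps at least $8/9$ of its information, and a mechanism that ignores the distribution keeps at least $1/2$.

Our results concern pure Differential Privacy and independent records. We do not treat relaxations of the privacy constraint, or dependence between records, for which the proof of Proposition \ref{prop:central} does not apply. The constants $8/9$ and $1/2$ are sharp over all privacy levels, but we have not found the best constants for a given $\alpha$. Finally, a matrix that is optimal for Mutual Information can have rank below $S$, and then some category frequencies cannot be estimated from the release. It would be useful to solve \eqref{eq:frac} under an additional bound on the variance of those estimates.

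\appendix
\section{Appendix}

\subsection{Two lemmas}

For $0<b\le1$, define the intercept of the tangent to $\psi$ at $b$, and the gap between this tangent and $\psi$, by
\[
c(b)=\psi(b)-b\psi'(b)=\lambda b-\log(1+\lambda b),\qquad B_b(a)=c(b)+a\psi'(b)-\psi(a).
\]
Note that $c'(b)=b|\psi''(b)|>0$, that $|\psi''|$ is decreasing, and hence that $\psi'$ is convex.

\begin{lemma}\label{lem:psi}
\leavevmode
\begin{enumerate}
\item[(a)] $\psi(1-a)\le\psi(a)$ for $a\le1/2$, and $\psi'(1/2)<0$.
\item[(b)] $\dfrac{\lambda^2}{2e^\alpha}(a-b)^2\le B_b(a)\le c(b)\Big(\dfrac ab-1\Big)^2$ for $a\in[0,1]$.
\item[(c)] $c(a)\le\dfrac{\lambda^2a^2}{2+\lambda a}$ and $\psi(a)+\psi(1-a)\ge\dfrac{2\lambda^2a(1-a)}{2+\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\psi(a)-\psi(1-a)$ vanishes at $0$ and $1/2$ and is strictly concave in between. It is therefore non-negative there, and its derivative $2\psi'(1/2)$ at $1/2$ is negative.

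(b) By Taylor's formula,
\[
B_b(a)=(a-b)^2\int_0^1(1-v)\,|\psi''(b+v(a-b))|\,dv .
\]
The integral is at least $\lambda^2/(2e^\alpha)$. It decreases in $a$, and at $a=0$ it equals $B_b(0)/b^2=c(b)/b^2$.

(c) The first inequality is $\log(1+y)\ge2y/(2+y)$ for $y\ge0$. For the second, $\psi(a)+\psi(1-a)$ vanishes at $0$ and $1$, and its second derivative is
\[
-\frac{\lambda^2}{1+\lambda a}-\frac{\lambda^2}{1+\lambda(1-a)}\le-\frac{4\lambda^2}{2+\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}[Systematic sampling]\label{lem:sys}
Let $a_1\ge\dots\ge a_m\ge0$ and $t\in[0,1]$. Let $\xi$ be uniform on $[0,1)$, and put $A=\{i:\lfloor it+\xi\rfloor>\lfloor(i-1)t+\xi\rfloor\}$. Then each $i\in[m]$ belongs to $A$ with probability $t$, and $\sum_{i\in A}a_i$ has variance at most $a_1^2/4$.
\end{lemma}

\begin{proof}
The increments of $\lfloor it+\xi\rfloor$ are $0$ or $1$, and $\E\lfloor y+\xi\rfloor=y$. This gives the inclusion probabilities. With $a_{m+1}=0$, summation by parts gives $\sum_{i\in A}a_i=\sum_i(a_i-a_{i+1})\lfloor it+\xi\rfloor$. Each floor takes at most two consecutive values, so its standard deviation is at most $1/2$. The claim follows from the triangle inequality.
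\end{proof}

\subsection{Proofs of Fact \ref{fact:stair} and Proposition \ref{prop:central}}

A non-zero column $z$ of an $\alpha$-private matrix, divided by its smallest entry, lies in the cube $[1,e^\alpha]^S$. It is therefore a convex combination of the vertices of that cube. So $M_{xz}=\sum_A\theta_{zA}\{1+\lambda\Ind(x\in A)\}$ with $\theta_{zA}\ge0$. Put $\theta_A=\sum_z\theta_{zA}$. Then \eqref{eq:rows} holds, and $M$ is obtained from $M^\theta$ by mapping $A$ to $z$ with probability $\theta_{zA}/\theta_A$.

Output $A$ of $M^\theta$ has probability $\theta_A(1+\lambda p(A))$, and substituting this in the definition of $I$ gives \eqref{eq:LP}. The feasible set is a polytope with $S$ equality constraints, so an optimal vertex has at most $S$ non-zero coordinates. This proves Fact \ref{fact:stair}.

For Proposition \ref{prop:central}, we may assume that $Z$ takes finitely many values. Indeed, Mutual Information is the supremum over finite quantizations, and these preserve privacy. Write $X_{-i}$ for all records except the $i$th. By the chain rule and independence,
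\[
I(X_{1:n};Z)=\sum_iI(X_i;Z,X_{1:i-1})\le\sum_iI(X_i;Z,X_{-i})=\sum_iI(X_i;Z\mid X_{-i}).
\]
Given $X_{-i}$, the record $X_i$ has distribution $p^{(i)}$ and the matrix from $X_i$ to $Z$ is $\alpha$-private. So the $i$th term is at most $C_\alpha(p^{(i)})$. Applying optimal matrices independently gives equality. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:alg}}

\paragraph{The network.} Consider a directed graph with layers $0,\dots,S$ and a single node in layer $0$. Each node of layer $x-1$ has two arcs into layer $x$, labelled ``take $x$'' and ``skip $x$''. Paths from layer $0$ to layer $S$ correspond bijectively to subsets of $[S]$. Give each node $v$ of the last layer a reward $R(v)$, and write $R(A)$ for the reward at the end of the path of $A$.

We use the following linear program. Its variables are non-negative flows on the arcs, conserved at the nodes of layers $1,\dots,S-1$. For each $x$ we require
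\begin{equation}\label{eq:flow}
(\text{total flow on arcs ``skip $x$''})+e^\alpha\,(\text{total flow on arcs ``take $x$''})=1 .
\end{equation}
We maximize the sum, over nodes $v$ of the last layer, of $R(v)$ times the flow into $v$.

Any $\theta$ satisfying \eqref{eq:rows} gives a feasible flow of value $\sum_A\theta_AR(A)$, by sending $\theta_A$ along the path of $A$. Conversely, a feasible flow can be decomposed into paths by repeatedly removing a path that exhausts some arc. This gives a solution $\theta$ of \eqref{eq:rows} with the same value, supported on at most as many sets as there are arcs. Now maximize $\sum_A\theta_AR(A)$ under \eqref{eq:rows} using only these sets, and take an optimal vertex. At most $S$ sets remain. We obtain an $S\times S$ matrix $M^\theta$, padded with zero columns if needed, for which $\theta$ maximizes $\sum_A\theta_AR(A)$ over all solutions of \eqref{eq:rows}.

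\paragraph{Part (ii).} Let the nodes of layer $x$ record the value of $p(A\cap[x])\in\{0,1/N,\dots,1\}$, and let the reward be $\psi$. There are at most $2S(N+1)$ arcs, and $R(A)=\psi(p(A))$. The claim follows from Fact \ref{fact:stair}.

\paragraph{Part (i).} Let a node record a pair $(a,a')$, starting from $(0,0)$. Taking $x$ adds $p_x$ to $a$, and skipping $x$ adds $p_x$ to $a'$. After each addition, round the result down to $h=\lceil\log_2(4S/\varepsilon)\rceil$ significant binary digits. Non-zero values lie in $[p_S/2,1]$, so each coordinate takes $O(S\varepsilon^{-1}\log(2/p_S))$ values and the network has polynomial size.

Each rounding multiplies its argument by at least $1-2^{1-h}\ge1-\varepsilon/(2S)$. The path of $A$ therefore ends at a pair with
\[
(1-\varepsilon/2)\,p(A)\le a\le p(A),\qquad(1-\varepsilon/2)\,p(A^c)\le a'\le p(A^c).
\]
The function $\Psi(a,a')=(a+a')\,\psi\big(a/(a+a')\big)$ is concave, non-negative and homogeneous of degree one. It is thus superadditive, and so non-decreasing in each argument. Hence
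\[
(1-\varepsilon/2)\,\psi(p(A))\le\Psi(a,a')\le\psi(p(A)).
\]
Take as reward a rational number between $(1-\varepsilon/2)\Psi(a,a')$ and $\Psi(a,a')$. If $aa'=0$, the reward is $0$. Otherwise $\Psi(a,a')\ge\lambda^2p_S^2/(8e^\alpha)$, because $\psi(y)\ge\lambda^2y(1-y)/(2e^\alpha)$. It is then enough to evaluate the logarithms to polynomially many digits.

Now $(1-\varepsilon)\psi(p(A))\le R(A)\le\psi(p(A))$ for all $A$, so the matrix produced above has information at least $(1-\varepsilon)C_\alpha(p)$. Both linear programs have rational data of polynomial size, and are solved exactly in polynomial time.

\paragraph{Part (iii).} Let $T=\{x:p_x\le\eta/2\}$, which we may assume non-empty. Scan $T$, adding categories to the current class and closing it as soon as its mass exceeds $\eta/2$. Each of these classes has mass at most $\eta$. Categories outside $T$ remain singletons. All classes but at most one have mass above $\eta/2$, so there are at most $2/\eta+1$ of them.

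Let $\theta$ be optimal for $p$. For each $A$, form a random set consisting of $A\setminus T$ and a systematic sample of the classes in $T$ with inclusion probability $p(A\cap T)/p(T)$. Redistribute the weight $\theta_A$ according to the law of this set. The new weights are supported on unions of classes.

Constraint \eqref{eq:rows} is unchanged for $x\notin T$. For $x\in T$, its left side becomes
\[
\sum_A\theta_A\Big\{1+\lambda\frac{p(A\cap T)}{p(T)}\Big\}.
\]
This is the average of the old left sides over $y\in T$ with weights $p_y/p(T)$, so it equals $1$. By Lemma \ref{lem:sys}, the mass of the random set has mean $p(A)$ and variance at most $\eta^2/4$. Since $|\psi''|\le\lambda^2$ and $\sum_A\theta_A\le1$, the objective \eqref{eq:LP} decreases by at most $\lambda^2\eta^2/8$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:hard}}

We reduce from \textsc{Partition}, which is NP-complete \citep{Kar72}: given positive integers $k_1,\dots,k_m$ with sum $N$, decide whether some of them sum to $N/2$. For a small rational $\delta>0$ depending only on $\alpha$, let
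\[
p=\Big(\frac{1-\delta}2,\ \frac{1-\delta}2,\ \frac{\delta k_1}N,\ \dots,\ \frac{\delta k_m}N\Big),\qquad I_0=\frac{2\psi(1/2)}{2+\lambda}.
\]
If the answer is yes, there is a partition into two groups of mass $1/2$, and so $C_\alpha(p)\ge I_0$.

Suppose the answer is no. Put $j(A)=|A\cap\{1,2\}|$ and
\[
\sigma(A)=B_{1/2}(p(A))+\{j(A)-1\}\{c(1/2)-I_0\}.
\]
Let $w$ be a fractional partition, with total weight $K$ and information $I$. We have $\sum_Aw_Ap(A)=1$, $\sum_Aw_Aj(A)=2$ and $2c(1/2)+\psi'(1/2)=(2+\lambda)I_0$. It follows that
\begin{equation}\label{eq:slack}
\sum_Aw_A\sigma(A)=(K+\lambda)(I_0-I).
\end{equation}
If $j(A)=0$, then $p(A)\le\delta$, and $\sigma(A)\to I_0$ as $\delta\to0$. If $j(A)=2$, then $p(A)\ge1-\delta$, and $\sigma(A)\to(1+\lambda)I_0$. Both limits are uniform in the instance, so we can fix $\delta$ such that $\sigma(A)\ge I_0/2$ in these two cases. If $j(A)=1$, then $|p(A)-1/2|\ge\delta/(2N)$, and Lemma \ref{lem:psi}(b) gives $\sigma(A)\ge\lambda^2\delta^2/(8e^\alpha N^2)$.

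Since $K/(K+\lambda)\ge e^{-\alpha}$, identity \eqref{eq:slack} yields $C_\alpha(p)\le I_0-\gamma/N^2$, where $\gamma>0$ depends only on $\alpha$. An accuracy $\varepsilon$ with $\log(1/\varepsilon)=O(\log N)$ therefore decides the instance. The information of a given rational matrix can be evaluated to this accuracy in polynomial time, so finding a nearly optimal matrix decides it too. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:water}}

Write $W=W_\alpha(p)$, and note that $F(s)=\psi(s)+\psi(1-s)$.

\paragraph{Upper bound.} Let $w$ be a fractional partition with total weight $K$.

Suppose first that $K\ge2$, and choose $b\in[p_S,s]$ with $K(b)=K$. The function $u(a)=\{\psi(a)-c(b)\}/a$ has derivative $\{c(b)-c(a)\}/a^2$. It therefore increases up to $b$ and decreases afterwards. A set containing $x$ has mass at least $p_x$, so
\begin{align*}
\sum_Aw_A\{\psi(p(A))-c(b)\}&=\sum_xp_x\sum_{A\ni x}w_A\,u(p(A))\\
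&\le\sum_xp_x\,u(\max(p_x,b))=F(b)-c(b)K(b).
\end{align*}
Hence $\sum_Aw_A\psi(p(A))\le F(b)$, and the information of $w$ is at most $W$.

Now suppose that $K<2$. We claim that $\sum_Aw_A\psi(p(A))\le KF(s)/2$. This suffices, because $K/(K+\lambda)\le2/(2+\lambda)$. If $p_1\le1/2$, Jensen's inequality and Lemma \ref{lem:psi}(a) bound the sum by $K\psi(1/K)\le K\psi(1/2)=KF(s)/2$.

If $p_1>1/2$, let $\mu=\psi'(1-s)<0$. The sets containing category $1$ have total weight $1$, and their masses $a$ satisfy $\psi(a)\le\psi(1-s)+\mu(a-1+s)$. The other sets have total weight $K-1$ and masses $a\le s$. Since $\psi'(s)\ge\mu$, they satisfy $\psi(a)\le\psi(s)+\mu(a-s)$. Summing, and using $\sum_Aw_Ap(A)=1$ and Lemma \ref{lem:psi}(a), we get
\[
\sum_Aw_A\psi(p(A))\le\psi(1-s)+(K-1)\psi(s)+\mu s(2-K)\le\frac K2\{\psi(s)+\psi(1-s)\}.
\]
This proves the claim, and so $C_\alpha(p)\le W$.

\paragraph{The optimal level.} Let $b$ attain the maximum in \eqref{eq:W}. If $b=p_S$, the partition into singletons has information $W$. If $b=s$ and $p_1\ge1/2$, so does the partition into $\{1\}$ and its complement. The case $b=s$ with $p_1<1/2$ cannot occur. Indeed, near $1/2$ the ratio in \eqref{eq:W} then equals $\psi(b)/(1+\lambda b)$, which is strictly decreasing by Lemma \ref{lem:psi}(a).

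We may thus assume $p_S<b<s$. On either side of $b$, the one-sided derivatives satisfy $F'(b)=c(b)K'(b)$ and $K'(b)<0$. The corresponding derivative of the ratio is $K'(b)\{c(b)-W\}/\{K(b)+\lambda\}$. Maximality from both sides gives
\begin{equation}\label{eq:foc}
c(b)=W .
\end{equation}

Call a category \emph{heavy} if $p_x>b$, and \emph{light} otherwise. Let $k$ be the number of heavy categories and $r>0$ the total light mass, so that $k+r/b=K(b)>2$. By \eqref{eq:foc}, the identity $F(b)=W\{K(b)+\lambda\}$ reads
\begin{equation}\label{eq:id}
\sum_{x\text{ heavy}}\{\psi(p_x)-W\}+r\psi'(b)=\lambda W .
\end{equation}
Consider a partition into $G$ groups in which the heavy categories are singletons and the other groups have masses $by_1,by_2,\dots$. We call $y_j$ the \emph{size} of the group. By \eqref{eq:frac}, \eqref{eq:id} and Lemma \ref{lem:psi}(b), its information is
\begin{equation}\label{eq:loss}
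W-\frac{\sum_jB_b(by_j)}{G+\lambda}\ \ge\ W\Big\{1-\frac{\sum_j(y_j-1)^2}{G+\lambda}\Big\}.
\end{equation}
Give each heavy singleton the cost $-1/9$, and each light group of size $y$ the cost
\[
f(y)=(y-1)^2-\tfrac19=(y-\tfrac23)(y-\tfrac43).
\]
By \eqref{eq:loss}, a partition whose total cost is at most $0$ has information at least $\frac89W$.

\paragraph{Construction of the partition.} Start from singletons, and merge two light groups whenever their sizes sum to at most $1$. This ends with sizes $y_1\le\dots\le y_g\le1$, any two of which sum to more than $1$. We have $k+\sum_jy_j>2$. Call a group \emph{small} if its size is below $2/3$, and let $m$ be the number of small groups. Only small groups have positive cost. The union of two small groups has size in $(1,4/3)$, and so has negative cost.

\smallskip
\emph{Case 1: $m$ is even.} Merge the small groups in pairs. All costs are then at most $0$.

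\smallskip
\emph{Case 2: $m\ge3$ is odd.} Merge the first $m-1$ groups in consecutive pairs. Only the group of size $y_m\in(1/2,2/3)$ now has positive cost. Since $1<y_1+y_2\le2y_m$,
\[
f(y_1+y_2)+f(y_m)\le f(2y_m)+f(y_m)=(y_m-\tfrac23)(5y_m-\tfrac83).
\]
If $y_m\ge8/15$, this is at most $0$ and we are done. Otherwise it is at most $1/36$, and a further group exists because $y_1+y_2+y_m<2$. If that group is light with size in $[2/3,4/5]$, merge it with the group of size $y_m$. All costs are then at most $0$. If not, it is heavy, or has size in $(4/5,1]$, or is a pair with size in $(1,16/15)$. Its cost is then at most $1/25-1/9<-1/36$, and the total cost is negative.

\smallskip
\emph{Case 3: $m=1$ and $g\ge2$.} Put $d=1-y_1$ and $v=1-y_2\in[0,1/3]$. A third group exists because $y_1+y_2<2$. It is heavy or has size in $[y_2,1]$, so its cost is at most $v^2-1/9$. If we change nothing, the total cost is at most $d^2+2v^2-1/3$. If we merge the first two groups, it is at most $(1-d-v)^2+v^2-2/9$. Both $d$ and $1-d-v$ are positive. So if both bounds were positive, we would have
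\[
v+\sqrt{1/3-2v^2}+\sqrt{2/9-v^2}<1 .
\]
The left side is concave on $[0,1/3]$, exceeds $1$ at $v=0$, and equals $1$ at $v=1/3$. This is a contradiction, so one of the two partitions has total cost at most $0$.

\smallskip
\emph{Case 4: $m=g=1$.} Put $y=y_1=r/b$. Here $k\ge2$, and we compare two partitions directly. By \eqref{eq:loss}, leaving the light group alone loses at most the fraction
\[
\ell_1=\frac{(1-y)^2}{3+\lambda}
\]
of $W$. The alternative is to merge the light group with category $2$. By \eqref{eq:id}, the information is then $W-\Delta/(k+\lambda)$, where
\[
\Delta=r\psi'(b)-\psi(p_2+r)+\psi(p_2).
\]
Let $a=p_2+r/2$. Then $b<a\le s$, because $p_2\le p_1$ and $p_1+p_2+r\le1$. By convexity of $\psi'$ and \eqref{eq:foc},
\[
\Delta\le r\{\psi'(b)-\psi'(a)\}=y\int_b^ab\,|\psi''(z)|\,dz\le y\{c(a)-c(b)\}\le y\{c(s)-W\}.
\]
Since $W\ge F(s)/(2+\lambda)$, Lemma \ref{lem:psi}(c) and $s\le1/2$ give
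\[
\frac{c(s)}W\le\frac{(2+\lambda)^2s}{2(1-s)(2+\lambda s)}\le\frac{(2+\lambda)^2}{4+\lambda}.
\]
So merging loses at most the fraction
\[
\ell_2=\frac{y\lambda(3+\lambda)}{(2+\lambda)(4+\lambda)}\le\frac{y\lambda}{\lambda+8/3}.
\]
Suppose that $\ell_2>1/9$. Then $0<1-y<8(3\lambda-1)/(27\lambda)$, and in particular $\lambda>1/3$. The identity
\[
81\lambda^2(3+\lambda)-64(3\lambda-1)^2=27(3\lambda-1)(\lambda-2)^2+2(3\lambda-4)^2+12
\]
has a positive right side, which gives $\ell_1<1/9$. One of the two partitions therefore has information at least $\frac89W$.

\paragraph{Sharpness.} Let $p=(1/3,1/3,1/3)$ and $\alpha\to0$, so that $\psi(a)/\alpha^2\to a(1-a)/2$. Every set has mass in $\{0,1/3,2/3,1\}$, and $\sum_A\theta_A\le1$. So \eqref{eq:LP} gives $C_\alpha(p)\le\{1+o(1)\}\alpha^2/9$. Taking $b=1/2$ in \eqref{eq:W} gives $W\ge\{1+o(1)\}\alpha^2/8$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:free}}

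\paragraph{Lower bound.} Let $t=1/(e^\alpha+1)=1/(2+\lambda)$. Let $A$ contain each category independently with probability $t$, and let $\nu$ be its law. Then $U=M^\theta$ with $\theta_A=\nu(A)/\{2(1-t)\}$. By \eqref{eq:LP},
\[
I(p,U)=\frac{\E\,\psi(p(A))}{2(1-t)} .
\]
Categories of probability zero do not affect this expression, so we discard them. If only one category remains, there is nothing to prove. By the upper bound in Theorem \ref{thm:water}, it suffices to show that
\begin{equation}\label{eq:goal}
\E\,\psi(p(A))\ge(1-t)\,\frac{F(b)}{K(b)+\lambda}\qquad\text{whenever }K(b)\ge2 .
\end{equation}
Both sides are linear in $\psi$. As $\psi$ vanishes at $0$ and $1$,
\[
\psi(a)=\int_0^1\phi_u(a)\,u|\psi''(u)|\,du,\qquad\text{where }\phi_u(a)=\min(a/u,1)-a .
\]
It is therefore enough to prove \eqref{eq:goal} with $\phi_u$ in place of $\psi$, for each $u\in(0,1)$.

Put $q_x=\min(1,p_x/u,p_x/b)$ and $J=\sum_xq_x$, so that $1\le J\le K(b)$. Since $\min(1,p_x/b)\max(p_x,b)=p_x$, the quantity $F(b)$ computed with $\phi_u$ equals $J-1$. Moreover,
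\[
\E\,\phi_u(p(A))\ge\E\min\Big(\sum_{x\in A}q_x,\,1\Big)-t .
\]
The last expectation is a concave function of $q$. On the polytope $\{q\in[0,1]^S:\sum_xq_x=J\}$ it is thus minimized at a vertex. A vertex has $j=\lfloor J\rfloor$ coordinates equal to $1$, at most one further coordinate equal to $\beta=J-j$, and the rest equal to $0$. There the expectation is $1-(1-t)^j(1-\beta t)$. Hence
\[
\E\,\phi_u(p(A))\ge(1-t)\,\Gamma,\qquad\text{where }\Gamma=1-(1-t)^{j-1}(1-\beta t).
\]
If $j=1$, then $\Gamma=\beta t=(J-1)/(2+\lambda)$. If $j\ge2$, then
\[
(1-t)^{j-2}(1-\beta t)\le e^{-(J-2)t}\le\frac1{1+(J-2)t},
\]
and therefore
\[
\Gamma\ge1-\frac{1-t}{1+(J-2)t}=\frac{J-1}{J+\lambda}.
\]
Since $K(b)\ge\max(2,J)$, in both cases $\Gamma\ge(J-1)/\{K(b)+\lambda\}$. This proves \eqref{eq:goal}.

\paragraph{Upper bound.} By Fact \ref{fact:stair} and data processing, we may assume $M=M^\theta$. Let $p$ be uniform on a pair of categories, with the pair chosen uniformly at random. Put $a_A=|A|/S$. The set $A$ separates the pair with probability $2a_A(1-a_A)S/(S-1)$. In that case $\psi(p(A))=\psi(1/2)$, and otherwise $\psi(p(A))=0$.

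By the Cauchy--Schwarz inequality,
\[
\frac{1+\lambda a}{a(1-a)}=\frac1a+\frac{e^\alpha}{1-a}\ge(1+e^{\alpha/2})^2\qquad(0<a<1).
\]
Averaging \eqref{eq:rows} over $x$ gives $\sum_A\theta_A(1+\lambda a_A)=1$. So the average of $I(p,M)$ over pairs is at most
\[
\frac S{S-1}\cdot\frac{2\psi(1/2)}{(1+e^{\alpha/2})^2}.
\]
For every pair, $C_\alpha(p)\ge2\psi(1/2)/(1+e^\alpha)$. The claim follows from the identity $(1+e^\alpha)/(1+e^{\alpha/2})^2=\{1+\tanh^2(\alpha/4)\}/2$. \hfill$\square$

\subsection{Proofs of Propositions \ref{prop:diffuse} and \ref{prop:RR}}

Let $D(a)=\psi(a)/(1+\lambda a)$. Its derivative is $\alpha e^\alpha/(1+\lambda a)^2-\lambda/(1+\lambda a)$. Hence $D$ is maximized at $t_\alpha\in(0,1)$, where $D(t_\alpha)=c(t_\alpha)=C_\alpha^\infty$. By \eqref{eq:LP}, the information of $M^\theta$ is an average of the values $D(p(A))$ with weights $\theta_A(1+\lambda p(A))$. This gives the upper bound in Proposition \ref{prop:diffuse}.

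For the lower bound, let $A$ be the systematic sample of Lemma \ref{lem:sys} with $t=t_\alpha$. Its law, divided by $1+\lambda t_\alpha$, satisfies \eqref{eq:rows}. The mass $p(A)$ has mean $t_\alpha$ and variance at most $p_1^2/4$. By Lemma \ref{lem:psi}(b), the information is
\[
\frac{\psi(t_\alpha)-\E\,B_{t_\alpha}(p(A))}{1+\lambda t_\alpha}\ge C_\alpha^\infty-C_\alpha^\infty\,\frac{p_1^2}{4t_\alpha^2}.
\]
This proves Proposition \ref{prop:diffuse}.

For Proposition \ref{prop:RR}, let $I_1=\sum_x\psi(p_x)/(S+\lambda)$ be the information of randomized response, and let $d(a,a')=\psi(a)+\psi(a')-\psi(a+a')$. If $d(p_{S-1},p_S)<I_1$, then \eqref{eq:frac} shows that merging the two rarest categories gives more than $I_1$.

Conversely, suppose that $d(p_{S-1},p_S)\ge I_1$. By concavity, $d$ is non-decreasing in each argument. So $d(p(A),p(A'))\ge I_1$ for all disjoint non-empty sets $A$ and $A'$. Induction on $|A|$ gives
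\[
\psi(p(A))-I_1\le\sum_{x\in A}\{\psi(p_x)-I_1\}
\]
for every non-empty $A$. Summing against a fractional partition $w$ yields
\[
\sum_Aw_A\psi(p(A))-KI_1\le\sum_x\psi(p_x)-SI_1=\lambda I_1 .
\]
By \eqref{eq:frac}, $C_\alpha(p)\le I_1$. \hfill$\square$

\end{document}
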